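\documentclass{amsart}
\usepackage{amssymb,bm,mathrsfs,esint,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notations}[theorem]{Notations}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tria}{{\mathcal T}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\Ss}{\mathscr{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title[Local dual bases in standard finite element spaces]{Meshes on which standard finite element spaces contain local dual bases}
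\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For every dimension $d\geq 2$ and degree $\ell\geq 1$, a subdivision of the $d$-simplex is shown to exist with the following property. After applying it to the elements of any conforming simplicial mesh, the full space of continuous piecewise polynomials of degree $\ell$ has a locally supported $L_2$-orthogonal basis. For shape regular meshes, however graded, the exact mass matrix of this space has a sparse inverse, which yields a uniform opposite order preconditioner. For $d=2$ and $\ell=1$ the subdivision is explicit and has nine triangles; otherwise only its existence is proved. For $d\geq2$ we also characterize the shape regular families of meshes on which the piecewise constants contain a local basis dual to the hat functions, and those on which the preconditioner of Stevenson and van Veneti\"e based on piecewise constants stays uniform without its bubble term. Here `local' means supported in a bounded number of layers of elements.
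\end{abstract}

\maketitle

\section{Introduction}
This paper is about the question whether a standard finite element space can contain a \emph{local} basis that is dual to the nodal basis. The question comes from operator preconditioning (\cite{Hip06}).

Let $\Omega$ be a $d$-dimensional domain or manifold, $\gamma\subset\partial\Omega$ and $s\in[0,1]$, and put
\[
\V:=[L_2(\Omega),H^1_{0,\gamma}(\Omega)]_{s,2},\qquad \W:=\V'.
\]
Let $A\colon\V\to\V'$ and $B\colon\W\to\W'$ be bounded, symmetric and coercive, and let $\bm A$ be the Galerkin matrix of $A$ for the nodal basis $\Phi$ of a space $\V_\tria$ of continuous piecewise polynomials. A second collection $\Psi\subset L_2(\Omega)$ of the same size gives the preconditioner
\begin{equation}\label{eq:G}
\bm G=\bm D^{-1}\bm B\bm D^{-\top},\qquad \bm D:=\langle\Phi,\Psi\rangle_{L_2(\Omega)},\quad \bm B:=(B\Psi)(\Psi).
\end{equation}
One would like to have three things at once. The matrix $\bm D$ should be diagonal. The functions in $\Psi$ should be local, so that uniformity does not depend on the grading of the mesh. And $\Psi$ should lie in a standard space on the same mesh, where the discretization of $B$ is available.

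For continuous piecewise linears, Stevenson and van Veneti\"e \cite[Sect.~5]{SvV20} expected that neither the piecewise constants nor the continuous piecewise linears contain such a $\Psi$. They therefore added bubble functions to these spaces, which leads to an additional term in $\bm G$ with a parameter to be tuned. Their notion of locality asks for supports within one vertex patch, and in this sense the expectation is easily confirmed (Proposition~\ref{prop:no}). The analysis of \eqref{eq:G}, however, only needs supports within a bounded number of layers of elements. \emph{Are there meshes on which the standard spaces contain dual bases that are local in this sense?}

For $\Psi\subset\V_\tria$, this asks for a mass matrix with a sparse inverse. The usual experience is that this inverse is dense. For this reason \cite{SvV22} replaces the mass matrix by the lumped one. That gives a uniform preconditioner on all shape regular meshes, but the condition numbers reported there on the finer meshes are about $15$ for linears and $85$ for cubics, against about $2.2$ with the exact mass matrix. What is known in general about the inverse is exponential decay, from which $H^1$-stability of the $L_2$-projector follows under a condition on the grading (\cite{BY14,DST21}). Without conditions on the mesh, stability can fail in $H^1$ for $d=1$ (\cite{BY14}), and in $L_\infty$ for $d=2$ (\cite{Osw08}).

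The known ways to a diagonal mass matrix change the space or the scalar product. Mass lumping changes the scalar product, and for higher degrees on triangles usually both (\cite{CJRT01}). On a single triangle, the polynomials of a given degree have no orthogonal basis of vertex, edge and interior functions, see \cite{AH19}. Closest to the present work are the constructions of Donovan, Geronimo and Hardin \cite{DGH96,DGH00}. They adjoin specially designed interior functions to the hat functions, such that the hat functions become orthogonal once these have been projected out. We use this mechanism too. Their spaces, however, are tailored subspaces of a finer spline space. Here no functions can be chosen: the space has to be the \emph{full} Lagrange space, the scalar product has to be exact, and only the mesh is at our disposal.

\subsection{Contributions}
Let $d\geq2$. We answer the question affirmatively for both kinds of standard spaces.
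\begin{itemize}
\item For every degree $\ell$ there is a fixed subdivision of the simplex which turns every conforming mesh into one whose Lagrange space of degree $\ell$ has a local orthogonal basis (Theorem~\ref{thm:main} and Proposition~\ref{prop:basis}). For $d=1$ this is impossible (Remark~\ref{rem:1d}).
\item On the refined meshes the $L_2$-projector is local, and uniformly bounded in every $L_p$. For shape regular families, without a grading condition, it is uniformly bounded in $\V$. Then \eqref{eq:G} with $\Psi=\Phi$ is a uniform preconditioner, in which $\bm D^{-1}$ is applied exactly in linear complexity (Corollary~\ref{cor:main}).
\item For shape regular families, a sparse inverse is already obtained by subdividing an arbitrarily small fraction of the elements, with a sparsity bound that depends on this fraction (Proposition~\ref{prop:few}).
\item For shape regular families, the piecewise constants contain a local basis dual to the hat functions if and only if a colouring condition holds (Theorem~\ref{thm:p0}). A related condition, independent of $s$, is necessary and sufficient for dropping the bubble term from the preconditioner of \cite[Sect.~5.2]{SvV20} (Theorem~\ref{thm:nobubble}).
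\end{itemize}
For $d=2$ and $\ell=1$ the subdivision is explicit. In the other cases we give no bound on its size or its angles, and we do not claim that it is practical.

\subsection{Outline}
Notations are fixed in Sect.~\ref{sec:not}. In Sect.~\ref{sec:dec} we state the main theorem and derive its consequences. Sect.~\ref{sec:lin} treats continuous piecewise linears, and Sect.~\ref{sec:con} contains the general construction. Partial refinement and the piecewise constants are the subject of Sect.~\ref{sec:ext}.

\section{Notations}\label{sec:not}
\begin{notations}
The set $\Omega$ is a bounded connected Lipschitz polytope in $\R^d$, or a compact connected piecewise flat Lipschitz manifold of dimension $d$. Unless stated otherwise, $d\geq2$. By $\tria$ we denote a conforming partition of $\Omega$ into closed $d$-simplices, and by $\bbT$ a uniformly shape regular family of such partitions. A \emph{facet} is a $(d-1)$-face, and $\gamma$ is a possibly empty union of boundary facets.

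We write $\Ss^{0,\ell}_\tria$ for the continuous piecewise polynomials of degree $\ell$ that vanish on $\gamma$, and $\Ss^{-1,0}_\tria$ for the piecewise constants. We set $h_\tria|_T:=h_T:=|T|^{1/d}$. For a face $F$, the patch $\omega_F$ is the union of the elements that contain $F$. Further, $\omega_T^{(0)}:=T$, and $\omega_T^{(r+1)}$ is the union of the elements that meet $\omega_T^{(r)}$.
\end{notations}

\begin{notations}
Norms and scalar products without subscript are those of $L_2$. Constants hidden in $\lesssim$ and $\eqsim$ depend on $d$, $\ell$ and the fixed subdivision of the reference simplex. In statements about $\bbT$ they may also depend on its shape regularity and on $\Omega$, $\gamma$, $s$, $A$ and $B$. A preconditioner $\bm G$ is \emph{uniform} when the spectra of $\bm G\bm A$, for $\tria\in\bbT$, lie in one compact subset of $(0,\infty)$.
\end{notations}

\begin{notations}
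For a simplex $F$ and a point $x$, $F*x$ is the simplex whose vertices are $x$ and those of $F$. For $0\leq m\leq d$, let $\hat T_m$ be a reference $m$-simplex with ordered vertices, and $\hat T:=\hat T_d$. The polynomials in $\cP_\ell(\hat T_m)$ that vanish on $\partial\hat T_m$ form the space $\cP^0_\ell(\hat T_m)$, of dimension $n_m$, where $n_0=1$. We number the vertices of $\tria$, and identify each $m$-face of $\tria$ or of $\hat T$ with $\hat T_m$ by the order preserving affine map.

A \emph{split} of a simplex is a conforming partition of it into simplices, all of whose new vertices are interior. Given a split of $\hat T$, its application to all $T\in\tria$ gives a conforming partition $\tria_*$. The family $(\tria_*)_{\tria\in\bbT}$ is again uniformly shape regular.
\end{notations}

\section{Decoupling splits}\label{sec:dec}
Fix $\ell\geq1$. For a split of $\hat T$, let $\hat V$ be the space of all continuous piecewise polynomials of degree $\ell$, and $\hat V^0$ the subspace of those that vanish on $\partial\hat T$.

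\begin{definition}
The split is \emph{decoupling} when there are constants $c_F>0$, and positive semi-definite quadratic forms $\sigma_m$ on $\cP_\ell(\hat T_m)$ of rank at most $n_m$, such that for all $u\in\hat V|_{\partial\hat T}$,
\begin{equation}\label{eq:dec}
\min\big\{\|v\|^2\colon v\in\hat V,\ v|_{\partial\hat T}=u\big\}=\sum_{F}c_F\,\sigma_{\dim F}(u|_F).
\end{equation}
The sum runs over the proper faces of $\hat T$.
\end{definition}

\begin{theorem}\label{thm:main}
For every $d\geq2$ and $\ell\geq1$, a decoupling split exists.
\end{theorem}

The proof is given in Sect.~\ref{sec:con}. In the rest of this section, $\tria_*$ is obtained from a fixed decoupling split.

\begin{proposition}\label{prop:basis}
For any $\tria$, the space $\Ss^{0,\ell}_{\tria_*}$ has an orthogonal basis $\{\xi_{F,i}\}$. Here $F$ runs over the faces and elements of $\tria$ that are not contained in $\gamma$, the index $i$ takes boundedly many values, and
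\[
\supp\xi_{F,i}\subseteq\omega_F,\qquad \|\xi_{F,i}\|_{L_\infty}\lesssim1,\qquad \|\xi_{F,i}\|^2=w_F\eqsim|\omega_F|.
\]
\end{proposition}

\begin{proof}
Write $\sigma_m$ as a sum of $n_m$ squares of linear functionals. This associates functionals $g_{F,i}$ to each proper face $F$ of $\hat T$. Let $g_{\hat T,i}$ be the moments against an orthonormal basis of $\hat V^0$, and $c_{\hat T}:=1$. By \eqref{eq:dec} and Pythagoras' theorem,
\[
\|v\|^2=\sum_{F\subseteq\hat T}c_F\sum_i g_{F,i}(v)^2\qquad(v\in\hat V).
\]
Counting Lagrange nodes shows that there are $\dim\hat V$ functionals, so they form a basis of $\hat V'$. Those associated to a proper face $F$ and its subfaces depend on $v|_F$ only. There are $\dim\cP_\ell(F)$ of them, and so they determine $v|_F$.

After transport to $\tria$, the functionals of a face do not depend on the element from which they are taken. First let $\gamma=\emptyset$. Summation over the elements gives $\|v\|^2=\sum_Fw_F\sum_ig_{F,i}(v)^2$ on $\Ss^{0,\ell}_{\tria_*}$, with $w_F\eqsim|\omega_F|$. Again the number of functionals equals the dimension. Their dual basis $\{\xi_{F,i}\}$ is therefore orthogonal. On $T\in\tria$, the function $\xi_{F,i}$ vanishes if $F\not\subseteq T$, and otherwise is a transported member of the dual basis on $\hat T$. Finally, $v$ vanishes on $\gamma$ exactly when $g_{F,i}(v)=0$ for all $F\subseteq\gamma$ and all $i$.
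\end{proof}

We will use the following form of operator preconditioning (\cite{Hip06}, \cite[Props.~3.1, 3.2]{SvV20}). If the projector onto $\V_\tria$ whose kernel is the orthogonal complement of $\Psi$ exists and is uniformly bounded in $\V$, then \eqref{eq:G} is a uniform preconditioner.

\begin{corollary}\label{cor:main}
Let $\Phi=\{\phi_\nu\}$ be the nodal basis of $\Ss^{0,\ell}_{\tria_*}$, $\bm M:=\langle\Phi,\Phi\rangle$, and $Q$ the $L_2$-orthogonal projector onto this space.
\begin{enumerate}[(i)]
\item For any $\tria$, the dual basis $\{\psi_\nu\}\subset\Ss^{0,\ell}_{\tria_*}$ of $\Phi$ satisfies $\supp\psi_\nu\subseteq\omega_T^{(1)}$ and $\|\psi_\nu\|^2\lesssim|T|^{-1}$ whenever $\nu\in T\in\tria$.
\item For any $\tria$, $(Qu)|_T$ depends only on $u|_{\omega_T^{(1)}}$, and $\|Qu\|_{L_p}\lesssim\|u\|_{L_p}$ for $1\leq p\leq\infty$.
\item For $\tria\in\bbT$, the number of non-zeros per row of $\bm M^{-1}$ is uniformly bounded, $Q$ is uniformly bounded in $\V$, and $\bm M^{-1}(B\Phi)(\Phi)\bm M^{-1}$ is a uniform preconditioner for $(A\Phi)(\Phi)$.
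\end{enumerate}
\end{corollary}

\begin{proof}
We have
\[
\psi_\nu=\sum_{F,i}w_F^{-1}\xi_{F,i}(\nu)\,\xi_{F,i},\qquad Qu=\sum_{F,i}w_F^{-1}\langle u,\xi_{F,i}\rangle\,\xi_{F,i},
\]
and $\xi_{F,i}$ vanishes on $T$ unless $F\subseteq T$. This gives (i), the locality of $Q$, and its boundedness in $L_\infty$. The other $p$ follow by duality and interpolation.

Let $\tria\in\bbT$. The entries of $\bm M^{-1}$ are $\psi_\nu(\nu')$, so its sparsity follows from (i). Scaling gives $\|Qu\|_{H^1(T)}\lesssim h_T^{-1}\|u\|_{L_2(\omega_T^{(1)})}$. With $I$ the Scott--Zhang interpolator (\cite{SZ90}) onto $\Ss^{0,1}_\tria\subset\ran Q$, for $u\in H^1_{0,\gamma}(\Omega)$ we get
\[
\|Qu\|_{H^1}=\|Iu+Q(u-Iu)\|_{H^1}\lesssim\|Iu\|_{H^1}+\|h_\tria^{-1}(u-Iu)\|\lesssim\|u\|_{H^1}.
\]
Interpolation and the result quoted above complete the proof.
\end{proof}

\subsection{Implementation}
Let the columns of $\bm\Xi$ hold the nodal values of the $\xi_{F,i}$. Then
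\[
\bm M^{-1}=\bm\Xi\,\diag\{w_F^{-1}\}\,\bm\Xi^\top.
\]
The entries of $\bm\Xi$ come from one table on the reference element. For any $\tria$, this matrix has $O(\#\tria)$ non-zeros, so $\bm M^{-1}$ is applied exactly in linear complexity.

\section{Application to continuous piecewise linears}\label{sec:lin}
First we confirm the expectation from \cite{SvV20} in its literal form.

\begin{proposition}\label{prop:no}
Let $\{\phi_\nu\}$ be the nodal basis of $\Ss^{0,1}_\tria$, and let $\nu$ be a vertex with $\omega_\nu\cap\partial\Omega=\emptyset$. No $\psi$ in $\Ss^{-1,0}_\tria$ or $\Ss^{0,1}_\tria$ with $\supp\psi\subseteq\omega_\nu$ satisfies $\langle\psi,\phi_{\nu'}\rangle=\delta_{\nu\nu'}$ for all $\nu'$.
\end{proposition}

\begin{proof}
Summation over $\nu'$ gives $\int\psi=1$. For piecewise constant $\psi$, this implies $\langle\psi,\phi_\nu\rangle=\frac1{d+1}\neq1$. A continuous piecewise linear $\psi$ would be a non-zero multiple of $\phi_\nu$, which is not orthogonal to its neighbours.
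\end{proof}

Larger supports do not help on a partition of $\R^d$ that is invariant under translation by its vertex lattice. There $(\langle\psi,\phi_\nu\rangle)_\nu$ is the convolution of the nodal values of $\psi\in\Ss^{0,1}_\tria$ with the mass stencil. For compactly supported $\psi\neq0$, its two extreme entries in a generic direction are both non-zero. A small modification of the mesh changes this.

\begin{proposition}\label{prop:nine}
Let $d=2$, $\ell=1$, and let $t=0.39586\ldots$ be the real root of
\[
t^3+15t-6=0.
\]
Join the barycentre $c$ of $\hat T$ to its corners. In each of the three resulting triangles $a*b*c$, join the point $z=t(a+b)+(1-2t)c$ to $a$, $b$ and $c$. This split into nine triangles is decoupling.
\end{proposition}

\begin{proof}
Normalize $|\hat T|=36$. The three parts of $a*b*c$ have areas $12(1-2t)$, $12t$ and $12t$, and their joint mass matrix in the order $a,b,c,z$ is
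\[
\begin{pmatrix}
2-2t&1-2t&t&1-t\\
1-2t&2-2t&t&1-t\\
t&t&4t&2t\\
1-t&1-t&2t&2
\end{pmatrix}.
\]
After elimination of $z$, the entries $(a,b)$, $(a,c)$ and $(c,c)$ are $\frac12(1-2t-t^2)$, $t^2$ and $2t(2-t)$. We add the three contributions and eliminate $c$. The entry that couples two corners becomes
\[
\frac{1-2t-t^2}{2}-\frac{(2t^2)^2}{6t(2-t)}=\frac{6-15t-t^3}{6(2-t)}=0.\qedhere
\]
\end{proof}

The basis function $\xi_a$ with value $1$ at the corner $a$ has the approximate values $-0.0823$ at $c$, $-0.2695$ at the two nearby points $z$, and $0.0326$ at the third one. Its squared norm is $\frac1{72}(5-2t-t^2)|\omega_a|$. In an equilateral triangle the smallest angle of the split is about $6.9^\circ$.

\section{Construction of decoupling splits}\label{sec:con}
In general many couplings have to vanish simultaneously. We first build small splits that read off a functional from a face, and that pass on a value with either sign. With these, the facets are decoupled by a rank reduction argument, and the other faces by a fixed point argument. All functions in this section are continuous piecewise polynomials of degree $\ell$.

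\subsection{Weighted splits}\label{sec:weights}
\emph{Starring} a simplex at an interior point $z$ replaces it by $d+1$ children, each obtained by exchanging one vertex for $z$. A split produced by finitely many starrings is called \emph{stacked}. The relative volumes of the children are the barycentric coordinates of $z$. Working from the first starring to the last, we see that the simplices of a stacked split can be given \emph{any} positive volumes with the correct sum (for $d=2$, cf.~\cite{BR13}).

The mean $\fint_Kv^2$ depends only on the nodal values of $v$. So we may treat a stacked split as an abstract complex with weights $w_K$, equipped with the form
\[
\sum_Kw_K\fint_Kv^2.
\]
As an intermediate device we allow zero weights, and call $K$ \emph{active} when $w_K>0$. The \emph{condensed form} on a subcomplex is the minimum of the above form for given values on that subcomplex. It depends continuously on positive weights. We need two further facts.
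\begin{enumerate}[(W1)]
\item If $\eta>0$ is added to all weights, then for $\eta\downarrow0$ the condensed form tends to the original one.
\item Divide the active simplices into groups $1,\dots,n$, and multiply the weights in group $j$ by $\eps^j$. Prescribe the values on a subcomplex. For $\eps\downarrow0$, the minimizer tends on the active simplices to the function found by minimizing over one group after the other, each time keeping all values already determined.
\end{enumerate}
For (W1), use monotonicity in the weights and insert a minimizer of the original form. For (W2), divide the Euler--Lagrange equation of each free Lagrange node by $\eps^j$, where $j$ is the first group containing that node. The system then converges to a block triangular one with positive definite diagonal blocks, which describes the successive minimization.

\subsection{Transfer between faces}
The next lemma is proved in collapsed coordinates, as used for orthogonal polynomials on simplices (\cite{Dub91}).

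\begin{lemma}\label{lem:transfer}
Let $H*x$ be an $m$-face of a $d$-simplex $K$, where $0\leq m<d$ and $H=\emptyset$ if $m=0$, and let $y$ be another vertex of $K$. For $u\in\cP_\ell(H*x)$, let $\cE u$ be the restriction to $H*y$ of the extension of $u$ in $\cP_\ell(K)$ of least norm. Identify $H*y$ with $H*x$ by the affine map that fixes $H$.

With $r$ the barycentric coordinate of $x$ on $H*x$, let $E_k$, $0\leq k\leq\ell$, be the orthogonal complement of $r^{k+1}\cP_{\ell-k-1}(H*x)$ in $r^k\cP_{\ell-k}(H*x)$ for the weight $r^{d-m}$.
\begin{enumerate}[(i)]
\item On $E_k$, the map $\cE$ is multiplication by $\mu_k:=(-1)^k\binom{k+d-m}{k}^{-1}$. The least norm extensions of functions from different $E_k$ are orthogonal.
\item Let $m\geq1$, and let $H'$ be $H$ with one vertex removed. No non-zero $u\in E_k$ vanishes on $H'*x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_H$ and $\lambda_x$ be the barycentric coordinates on $K$ of the vertices of $H$ and of $x$, and let $t$ be the sum of the $d-m$ others. Averaging over the sets on which $(\lambda_H,\lambda_x)$ is constant preserves $\cP_\ell(K)$ and the values on $H*x$, and does not increase the norm. Hence the least norm extension is a polynomial in $(\lambda_H,\lambda_x,t)$. In these variables the measure has a density proportional to $t^{d-m-1}$.

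Substitute $r=\lambda_x+t$ and $t=r\theta$. Then $(\lambda_H,r)$ ranges over a copy of $H*x$, and $\theta$ over $[0,1]$. The faces $H*x$ and $H*y$ correspond to $\theta=0$ and $\theta=1$. The density becomes $r^{d-m}\theta^{d-m-1}$, and the polynomials of degree $\ell$ become
\[
\sum_k(r\theta)^k\cP_{\ell-k}(H*x)=\bigoplus_kE_k\otimes\cP_k[0,1],
\]
where the last sum is orthogonal. So the least norm extension of $u\in E_k$ is $u\otimes p_k$, where $p_k(0)=1$ and $p_k\perp\theta\cP_{k-1}$ for the weight $\theta^{d-m-1}$. By Rodrigues' formula, $p_k$ is a multiple of
\[
\theta^{-(d-m)}\partial_\theta^k\big(\theta^{k+d-m}(1-\theta)^k\big).
\]
This function equals $(k+d-m)!/(d-m)!$ at $0$ and $(-1)^kk!$ at $1$, which shows (i).

If $u\in E_k$ vanishes on $H'*x$, then $u=\lambda r^kq$, with $\lambda$ the barycentric coordinate of the removed vertex and $q\in\cP_{\ell-k-1}$. Orthogonality to $r^{k+1}q$ gives $\int\lambda\,r^{2k+1+d-m}q^2=0$, so $q=0$.
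\end{proof}

\begin{remark}\label{rem:1d}
The lemma also holds for $d=1$. For $m=0$ it says that $\cE=\mu_\ell\neq0$. So on any partition of an interval, elimination of the non-vertex nodes from the mass matrix leaves an irreducible positive definite tridiagonal matrix. The inverse of such a matrix has no zero entry. Hence the assumption $d\geq2$ cannot be dropped.
\end{remark}

\subsection{Probes and links}
Let $F$ be a face of a $d$-simplex $K$, and $p\notin F$ a vertex of $K$. A \emph{probe} from $F$ to $p$ is a weighted stacked split of $K$ whose active part meets $\partial K$ exactly in $F\cup\{p\}$. Its condensed form on $F\cup\{p\}$ is positive definite, and so reads as
\begin{equation}\label{eq:probe}
P(v|_F)+\alpha\big(v(p)-f(v|_F)\big)^2,
\end{equation}
with $P$ positive definite, $\alpha>0$ and $f\in\cP_\ell(F)'$. A probe from a vertex is called a \emph{link}. Its \emph{sign} is that of $f(1)$.

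\begin{lemma}\label{lem:probe}
There are positive and negative links. For any $F$ and $p$, the functionals $f$ of the probes from $F$ to $p$ span $\cP_\ell(F)'$.
\end{lemma}

\begin{proof}
Given a simplex and a set of its vertices, repeated starring produces a descendant that has these vertices, and otherwise only new ones. We call it a \emph{private} simplex on these vertices.

Suppose that a current simplex contains $H*x*p$. A \emph{step} from $H*x$ consists of starring this simplex at a new vertex $y$, and activating a private simplex on $H*x*y$ inside the child without $p$. The child without $x$ becomes the current simplex, and the next step starts from $H*y$. Between steps, we may remove a vertex from $H$. In a \emph{final step} we take $y=p$, and activate a private simplex on $H*x*p$ inside the current simplex. Each activated simplex meets the earlier ones only in the face from which its step starts. We give the $j$th activated simplex the weight $\eps^j$. By (W2), for $\eps\downarrow0$ each step acts on the minimizer as the map $\cE$.

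To construct links from $x$ to $p$, star $K$ at a point $g$. Since $d\geq2$, some child contains $g*x*p$. First activate a private simplex on $g$ in another child. Then make $n\geq2$ steps from $g*x$ with $H=\{g\}$, the last one final. Prescribe $v(x)=1$, and let $\eps\downarrow0$. The first simplex forces $v(g)=0$. So $v|_{g*x}=\sum_{k=1}^\ell u_k$ with $u_k\in E_k$.

Here $m=1$, so the $E_k$ are one-dimensional. By Lemma~\ref{lem:transfer}, the $u_k$ minimize $\sum_kb_ku_k(x)^2$, for certain $b_k>0$, subject to $\sum_ku_k(x)=1$. In particular $u_1(x)>0$. Since $\mu_1<0$ and $|\mu_1|>|\mu_k|$ for $k>1$, the limit value
\[
v(p)=\sum_{k=1}^\ell\mu_k^n\,u_k(x)
\]
has sign $(-1)^n$ for large $n$. A small $\eps>0$ gives a link of this sign. This also proves the second statement when $F$ is a vertex.

Now let $F=H*x$ have positive dimension, and $0\neq u\in\cP_\ell(F)$. Let $H'$ be $H$ with one vertex removed. The $\mu_k$ are distinct and non-zero, so the span of $\cE u,\dots,\cE^{\ell+1}u$ contains the components of $u$ in all $E_k$. By Lemma~\ref{lem:transfer}(ii), one of these iterates is non-zero on $H'*x$. We make that many steps, replace $H$ by $H'$, and repeat until $H$ is empty. After a final step, the limit value at $p$ is non-zero. For small $\eps>0$ we have a probe with $f(u)\neq0$. So the functionals of the probes have no common kernel.
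\end{proof}

\subsection{Decoupling a facet}
\begin{proposition}\label{prop:facet}
A $d$-simplex with a facet $F$ has a split with the following property. For every $\theta\in\cP^0_\ell(F)$, the function of least norm that equals $\theta$ on $F$ vanishes on all other facets.
\end{proposition}

\begin{proof}
Let $H$ run over the $(d-2)$-faces of $F$. A \emph{cell} between vertices $x$ and $y$ consists of the simplices $H*x*y$, each with a weighted stacked split. A \emph{strip} is a chain of cells between successive vertices $x_0,\dots,x_n$, $n\geq1$, in which all weights are positive. Together with $F*x_0$, it forms a stacked split of $F*x_n$. Strips can be concatenated and reversed.

Let $Y$ be the space of functions on the cone $\partial F*x$ that vanish on $\partial F$, identified for all $x$. For data $u,u'\in Y$ at $x_0$ and $x_n$, the condensed form of a strip is
\[
P(u)+Z(u'-\cR u),
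\]
with $P$ and $Z$ positive definite and $\cR\colon Y\to Y$ linear. Thus $\cR u$ is the trace at the far end of the minimizer for which only $u$ is prescribed. It suffices to find a strip with $\cR=0$. Indeed, the function in the statement restricts on the strip to such a minimizer.

For a quadratic form in $(u,u')$ with mixed term $-2C(u,u')$, we call $C$ its \emph{coupling}. The coupling of a strip has the same rank as $\cR$. Take a strip $L$ for which this rank is minimal, and suppose that it is positive.

\emph{Step 1. We may assume that some member of $\ran\cR$ is non-zero at the apex of the cone.} Take $u$ and $H$ such that $\cR u\neq0$ on $H*x_n$. Append a cell in which $H*x_n*x_{n+1}$ carries a probe from $H*x_n$ to $x_{n+1}$ with $f(\cR u)\neq0$. Apply (W2) to three groups: $L$, the active simplices of the probe, and all other simplices of the new cell with weight one. For small $\eps$, the minimizer of the longer strip is non-zero at $x_{n+1}$. The rank has not increased, because a minimizer on $L$ that vanishes at the far end, extended by zero, is a minimizer on the longer strip.

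\emph{Step 2. A cell whose coupling changes the sign of its determinant.} Star each $H*x*y$ at a point $p_H$, and give the children $H*x*p_H$ and $H*p_H*y$ weight one. For data $u$ on $H*x$ and $z$ on $H*p_H$ that vanish on $H$, by symmetry the condensed form of the first child is
\[
a_H(u,u)-2a_H(\cE u,z)+a_H(z,z),
\]
with $a_H$ a scalar product. Adding the second child and eliminating $z$, we find the coupling
\[
C_0(u,u')=\tfrac12\sum_Ha_H\big(\cE(u|_{H*x}),\cE(u'|_{H*y})\big).
\]
It is positive definite on $Y$, since $\cE$ is invertible.

As $d\geq2$, there is a further child that contains $x$ and $y$. In it we place a negative link, with its weights multiplied by $\tau\geq0$. It meets the other active simplices only at $x$ and $y$, so the coupling becomes
\[
C_\tau(u,u')=C_0(u,u')-\tau c\,u(x)u'(y)
\]
for some $c>0$. By Step~1, the determinant of $C_\tau$ on $\ran\cR\times\ran\cR$, in a fixed basis of $\ran\cR$, is positive for $\tau=0$ and negative for some $\tau=\tau_1$. By (W1), both signs persist when a small $\eta>0$ is added to all weights of the cell. Let $S_\tau$ be the condensed form of the resulting cell.

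\emph{Step 3. Reduction of the rank.} Concatenate $L$, this cell with its weights multiplied by $\eps$, and the reverse of $L$. The condensed form of this strip is $P(u)+P(u')+S_{\tau,\eps}(\cR u,\cR u')$, where
\[
S_{\tau,\eps}(e,e'):=\min_{z,z'\in Y}\big\{Z(z-e)+Z(z'-e')+\eps S_\tau(z,z')\big\}=\eps S_\tau(e,e')+O(\eps^2).
\]
For small $\eps$, the determinant of the coupling of $S_{\tau,\eps}$ on $\ran\cR\times\ran\cR$ has opposite signs at $\tau=0$ and $\tau=\tau_1$. It is continuous in $\tau$, so it has a zero. For that $\tau$ the strip has a smaller rank than $L$, which is a contradiction.
\end{proof}

\subsection{Decoupling the other faces}
A face of dimension at most $d-2$ can belong to many simplices. This allows us to attach many probes to it, whose contributions add up. First we make room for them.

\begin{lemma}\label{lem:room}
Let $(F_k,F_k')$ be finitely many pairs of faces of $\hat T$ of dimension at most $d-2$, repetitions being allowed. There is a split of $\hat T$ with the following properties.
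\begin{enumerate}[(i)]
\item It contains mutually disjoint simple edge paths from $p_k$ to $p_k'$, each having at least two edges and only interior vertices.
\item The simplices $F_k*p_k$ and $F_k'*p_k'$ are faces of the split.
\item Call these faces and the edges of the paths \emph{marked}. No $d$-simplex contains two marked faces.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the subcomplex generated by $\partial\hat T$ and the faces marked so far. The barycentric subdivision relative to $\Sigma$ consists of the simplices $H*b_{H_1}*\dots*b_{H_j}$. Here $H\in\Sigma$ or $H=\emptyset$, the faces $H_i$ are not in $\Sigma$ and satisfy $H\subset H_1\subset\dots\subset H_j$, and $b_{H_i}$ is the barycentre of $H_i$. This subdivision leaves $\Sigma$ intact, and after it each simplex meets $\Sigma$ in at most one face. Marked faces are maximal in $\Sigma$, so one such subdivision at the end gives (iii).

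For $d=2$ the faces are corners. We draw polygonal arcs along the sides and small loops at the corners, each with at least four edges, that are disjoint except at the corners. Then we complete the drawing to a triangulation without adding vertices.

For $d\geq3$ we star $\hat T$ once, and add the paths one by one. Each $F_k$ lies in at least two facets of $\hat T$, so there are distinct $d$-simplices $K\supset F_k$ and $K'\supset F'_k$. Join them by a chain of distinct $d$-simplices, in which consecutive ones share a facet. We can avoid crossing facets in $\Sigma$. Indeed, an interior facet in $\Sigma$ is a marked face $F*p$, and it is the only facet in $\Sigma$ that contains $p$. So we can walk around one of its $(d-2)$-faces that contains $p$. Now subdivide relative to $\Sigma$. The barycentres of the simplices of the chain and of the crossed facets form a path of new vertices from $p_k:=b_K$ to $p_k':=b_{K'}$, and (ii) holds.
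\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_m$ be the space of continuous piecewise polynomials of degree $\ell$ on the union of the $m$-faces of $\hat T$. By restriction, a form on $X_{m-1}$ is also a form on $X_m$.

\emph{Step 1. Wires.} For each $m\leq d-2$, fix finitely many probes from $\hat T_m$ whose functionals span $\cP_\ell(\hat T_m)'$. Let $i$ and $j$ run over the combinations of one of these probes with an $m$-face of $\hat T$. By \eqref{eq:probe} they define forms $P_i$ and functionals $f_i$ on $X_m$, and the $f_i$ span $X_m'$.

For each $m$ and each ordered pair $(i,j)$, including $i=j$, reserve four paths between the corresponding faces by Lemma~\ref{lem:room}. For each marked face choose a $d$-simplex that contains it, its \emph{host}. In the hosts at the two ends of a path, place the probes $i$ and $j$. In the hosts of the edges of the four paths, place, respectively,
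\begin{itemize}
\item nothing;
\item one fixed link on the first edge, and nothing on the others;
\item links on all edges, the product of whose signs is positive;
\item links on all edges, the product of whose signs is negative.
\end{itemize}
We call each of these structures a \emph{wire} of level $m$. Eliminating the values along the path, we find for their condensed forms on $X_m$
\begin{align*}
W^0_{ij}&=P_i+P_j,\qquad W^1_{ij}=P_i+P_j+a_if_i^2,\\
W^\pm_{ij}&=P_i+P_j+b^\pm_{ij}f_i^2+\tilde b^\pm_{ij}f_j^2\mp e^\pm_{ij}f_if_j.
\end{align*}
Here $e^\pm_{ij}>0$, and $a_i>0$ depends on the probe but not on the face. The span of these forms contains all $f_if_j$, and therefore all quadratic forms on $X_m$.

The active parts of different wires meet only in faces of $\hat T$ of dimension at most $d-2$. Multiply the weights of each wire by a factor of its own, and collect these factors in a vector $\bm c$. Then the condensed form on $X_{d-2}$ of all wires together is the linear combination $W(\bm c)$ of the above forms with coefficients $\bm c$.

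\emph{Step 2. The target form.} We claim that for each $m\leq d-2$, some combination of the forms of all wires of level at most $m$, with \emph{strictly} positive coefficients, is of the type
\[
D_m(u)=\sum_{\dim F\leq m}\sigma_{\dim F}(u|_F),
\]
with $\sigma_k$ positive semi-definite of rank $n_k$.

At level $m$ we have
\[
U_m:=\sum_{i,j}(W^0_{ij}+W^1_{ij})=\sum_{\dim F=m}U(u|_F)
\]
for one positive definite form $U$ on $\cP_\ell(\hat T_m)$. The forms $e^-_{ij}W^+_{ij}+e^+_{ij}W^-_{ij}$ lie in the span of the $W^0$ and $W^1$. By adding a small multiple of them and subtracting its expansion in that span, we write $U_m$ as a strictly positive combination of all forms of level $m$. For $m=0$ this proves the claim.

For $m>0$, the $U$-orthogonal projection onto $\cP^0_\ell(\hat T_m)$ gives $U(u)=\sigma_m(u)+\rho(u|_{\partial\hat T_m})$, with $\sigma_m$ positive semi-definite of rank $n_m$. The sum of the forms $\rho(u|_{\partial F})$ is a form on $X_{m-1}$, and so a linear combination of the forms of level $m-1$. Hence for large $\Lambda$,
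\[
D_m:=U_m-\sum_{\dim F=m}\rho(u|_{\partial F})+\Lambda D_{m-1}
\]
is as claimed. We write $D:=D_{d-2}=W(\bm c^*)$.

\emph{Step 3. From weights to volumes.} After multiplying $D$ by a small constant, there is a closed ball around $\bm c^*$ on which all factors are positive, and the weights in each host add up to less than its volume. For $\bm c$ in this ball, give the active simplices volumes equal to their weights. Divide the remaining volume of each host equally over its inactive simplices. Such simplices exist, because the active part contains no facet of the host. Simplices that are not hosts also count as inactive. By Sect.~\ref{sec:weights}, this defines a split of $\hat T$.

Next, star each inactive simplex $K$ and all its descendants at their barycentres, for $n\geq1$ generations. The descendants that touch $\partial K$ contain a vertex of $K$, so their total volume is at most $\eta_n|K|$, where
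\[
\eta_n:=(d+1)\Big(\frac d{d+1}\Big)^n.
\]
Finally, each facet $F$ of $\hat T$ belongs to one simplex $K_F$. These simplices are inactive and distinct. We split them according to Proposition~\ref{prop:facet}, using one fixed split and the identification of $F$ with $\hat T_{d-1}$.

Let $S_n(\bm c)$ be the condensed form on $X_{d-2}$ of the squared $L_2$-norm on the resulting split. It is continuous in $\bm c$. We have
\begin{equation}\label{eq:close}
0\leq S_n(\bm c)(u)-W(\bm c)(u)\leq C\eta_n\|u\|_{L_\infty}^2,
\end{equation}
with $C$ independent of $n$ and $\bm c$. The lower bound follows by ignoring the inactive simplices. For the upper bound, take the minimizer on the active simplices, whose nodal values do not depend on $\bm c$ or $n$. Give the value zero to all Lagrange nodes that are still free after the $n$ generations of starring. The resulting function is bounded by a fixed multiple of $\|u\|_{L_\infty}$. In each inactive $K$, it vanishes on the descendants that do not touch $\partial K$. It remains admissible when the $K_F$ are split.

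\emph{Step 4. Exact cancellation.} By Step~1, the linear map $W$ onto the quadratic forms on $X_{d-2}$ has a linear right inverse $W^\dagger$. By \eqref{eq:close}, for large $n$ the continuous map
\[
\bm c\mapsto\bm c^*-W^\dagger\big(S_n(\bm c)-W(\bm c)\big)
\]
sends the ball into itself. Brouwer's theorem provides a fixed point $\bm c$. Applying $W$ to the fixed point equation gives $S_n(\bm c)=D$. We fix this split.

Let $\Theta_F$ consist of the least norm functions on $K_F$ from Proposition~\ref{prop:facet}, extended by zero. They belong to $\hat V$, vanish on the other facets of $\hat T$, and are orthogonal to every $v\in\hat V$ with $v|_F=0$. So $\hat V^0$ and the spaces $\Theta_F$ are mutually orthogonal. Their sum is the kernel of the restriction $\hat V\to X_{d-2}$. The projection of $v$ onto $\Theta_F$ depends only on $v|_F$. Its squared norm is $|K_F|\sigma_{d-1}(v|_F)$, for a form $\sigma_{d-1}$ of rank at most $n_{d-1}$ that is independent of $F$. Consequently the left-hand side of \eqref{eq:dec} equals
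\[
\sum_{\dim F=d-1}|K_F|\,\sigma_{d-1}(u|_F)+D(u).\qedhere
\]
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Splitting few elements}
A split leaves the faces of an element intact, so it can be applied to any subset of the elements.

\begin{proposition}\label{prop:few}
For every $\eps>0$ there is a constant $C_\eps$ such that each $\tria\in\bbT$ has a set of at most $\eps\,\#\tria$ elements with the following property. After the decoupling split has been applied to these elements only, the inverse mass matrix of the Lagrange space of degree $\ell$ has at most $C_\eps$ non-zeros per row.
\end{proposition}

\begin{proof}
For a vertex $\nu$, put $h_\nu:=|\omega_\nu|^{1/d}$. Distinct vertices satisfy $|\nu-\nu'|\gtrsim h_\nu$, and adjacent ones satisfy $|\nu-\nu'|\eqsim h_\nu\eqsim h_{\nu'}$. For large $L$, cut $\R$ into intervals $[t-L,t)$ with a uniformly random offset. Group the vertices with $\log_2h_\nu\in[t-L,t)$ by the cubes of a randomly shifted grid of width $L2^t$ in the ambient space. The sizes of the resulting clusters are bounded in terms of $L$. An edge joins two different clusters with probability $\lesssim1/L$. So for $L$ large enough and some choice of the shifts, at most $\eps\,\#\tria$ elements have vertices in more than one cluster. We split these elements.

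Take the basis dual to the functionals $g_{F,i}$, where for an unsplit element $F$ we now use the values at its interior Lagrange nodes. Assign a basis function to a cluster when all vertices of its face $F$ lie in that cluster. On a split element, all basis functions are mutually orthogonal. On an unsplit element, only functions of one cluster are non-zero. So the Gram matrix is block diagonal, with blocks of bounded size. The matrix that expresses this basis in the nodal basis has boundedly many non-zeros per row and column, which completes the proof.
\end{proof}

\subsection{Dual bases of piecewise constants}
From here on, $\tria\in\bbT$ is not refined, $\Phi=\{\phi_\nu\}$ is the nodal basis of $\Ss^{0,1}_\tria$, and $Q^0$ is the orthogonal projector onto $\Ss^{-1,0}_\tria$. If $T$ and $T'$ share a facet, we call their other two vertices $\nu$ and $\nu'$ \emph{opposite}. For continuous piecewise linear $v$,
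\begin{equation}\label{eq:opp}
v(\nu)-v(\nu')=(d+1)\big(Q^0v|_T-Q^0v|_{T'}\big).
\end{equation}
Any two elements of a patch $\omega=\omega_T^{(R)}$ are joined within $\omega$ by a chain of elements in which consecutive ones share a facet. The pairs of opposite vertices of elements of $\omega$ generate an equivalence relation, whose classes we call \emph{colours}. Propagating colours in this way is classical in combinatorial topology (\cite{Fis77,Jos02}). We call $\omega$ \emph{rigid} when at most one of its colours has no vertex on $\gamma$.

\begin{lemma}\label{lem:rigid}
If $\omega=\omega_T^{(R)}$ is rigid, then $\|v\|_{L_\infty(\omega)}\leq C_R\|Q^0v\|_{L_\infty(\omega)}$ for $v\in\Ss^{0,1}_\tria$. Otherwise there is a $z\in\Ss^{0,1}_\tria$ with $Q^0z=0$ on $\omega$, and $\|z\|_{L_\infty(T')}=1$ for all elements $T'\subseteq\omega$.
\end{lemma}

\begin{proof}
Crossing a facet exchanges a vertex for one of the same colour. So colour $j$ occurs the same number $k_j\geq1$ of times in each element of $\omega$. By \eqref{eq:opp}, $Q^0v=0$ on $\omega$ holds exactly when $v$ has a constant value $v_j$ on each colour and $\sum_jk_jv_j=0$. Here $v_j=0$ for the colours that meet $\gamma$. A non-zero solution exists exactly when $\omega$ is not rigid, and it takes the same vertex values on each element. The constant $C_R$ is uniform because the patches have finitely many combinatorial types.
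\end{proof}

\begin{theorem}\label{thm:p0}
For a family $\bbT$, the following are equivalent.
\begin{enumerate}[(i)]
\item For some $R$ and all $\tria\in\bbT$, there are $\psi_\nu\in\Ss^{-1,0}_\tria$ with $\langle\psi_\nu,\phi_{\nu'}\rangle=\delta_{\nu\nu'}$, and $\supp\psi_\nu\subseteq\omega_T^{(R)}$ whenever $\nu\in T$.
\item For some $R$, all patches $\omega_T^{(R)}$ with $T\in\tria\in\bbT$ are rigid.
\end{enumerate}
In that case the $\psi_\nu$ can be chosen such that $\|\psi_\nu\|\|\phi_\nu\|$ is uniformly bounded.
\end{theorem}

\begin{proof}
Under (i), $Q^0z=0$ on $\omega_T^{(R)}$ implies $z=0$ on $T$. So Lemma~\ref{lem:rigid} gives (ii).

Under (ii), fix $T\ni\nu$. By the same lemma, $(Q^0v)|_{\omega_T^{(R)}}\mapsto v(\nu)$ is a well-defined functional, whose $L_2$-norm is at most a constant times $|T|^{-1/2}$. Let $\psi_\nu$ be its Riesz representative, extended by zero. This gives (i) with $R+1$ in place of $R$, as well as the bound.
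\end{proof}

\begin{remark}
Such families exist for every $d\geq2$. Starring a simplex gives all its original vertices the same colour. So after starring an element and then two of its children, a third child has a single colour, and every patch that contains this element is rigid. It suffices to do this once within a bounded number of layers of each element.

For $d=2$, all neighbours of an interior vertex of odd valence have the same colour. So a patch is rigid as soon as it contains the vertex patches of two adjacent interior vertices of odd valence.
\end{remark}

\subsection{Omitting the bubble term}
Let $\bm D:=\diag\{|\omega_\nu|\}$, let $\bm p$ be the element-vertex incidence matrix, and let $\bm B^0$ be the Galerkin matrix of $B$ for the indicator functions of the elements. It was shown in \cite[Sect.~5.2]{SvV20} that for any $\bbT$ and any fixed $\beta>0$,
\[
\bm G_\beta:=\bm D^{-1}\big(\bm p^\top\bm B^0\bm p+\beta\bm D^{1+\frac{2s}d}\big)\bm D^{-1}
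\]
is a uniform preconditioner for $(A\Phi)(\Phi)$. The term with $\beta$ stems from the bubbles.

\begin{theorem}\label{thm:nobubble}
For any $s\in[0,1]$ and any family $\bbT$, the preconditioner $\bm G_0$ is uniform if and only if there is an $R$ such that, for all $T\in\tria\in\bbT$, the patch $\omega_T^{(R)}$ is rigid or contains an element $T'$ with $h_{T'}\geq2h_T$.
\end{theorem}

\begin{proof}
\emph{Step 1. Reduction to a local inequality.} For $v=(\bm D^{-1}\bm f)^\top\Phi$ we have
\[
\bm f^\top\bm G_\beta\bm f\eqsim\|Q^0v\|_\W^2+\beta\|h_\tria^sv\|^2.
\]
Since $\bm G_1$ is uniform, $\bm G_0$ is uniform exactly when $\|h_\tria^sv\|\lesssim\|Q^0v\|_\W$ on $\Ss^{0,1}_\tria$. We show that this is equivalent to
\begin{equation}\label{eq:local}
\|h_\tria^sv\|\lesssim\|h_\tria^sQ^0v\|\qquad(v\in\Ss^{0,1}_\tria).
\end{equation}
That \eqref{eq:local} suffices follows from the standard inverse inequality $\|h_\tria^s\cdot\|\lesssim\|\cdot\|_\W$ on $\Ss^{-1,0}_\tria$.

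For the converse, let $\Pi u:=\sum_\nu\big(\fint_{\omega_\nu}u\big)\phi_\nu$ be Cl\'ement's interpolator (\cite{Cle75}). It satisfies $\|h_\tria^{-s}(u-\Pi u)\|\lesssim\|u\|_\V$ for $s\in\{0,1\}$, and so by interpolation for all $s\in[0,1]$. From $\Pi=\Pi Q^0$ we get $\|h_\tria^s\Pi v\|\lesssim\|h_\tria^sQ^0v\|$. The operator $Q^0\Pi$ is symmetric, so
\[
\langle Q^0(v-\Pi v),u\rangle=\langle Q^0v,u-\Pi u\rangle\lesssim\|h_\tria^sQ^0v\|\|u\|_\V\qquad(u\in\V).
\]
If $\bm G_0$ is uniform, it follows that $\|h_\tria^s(v-\Pi v)\|\lesssim\|Q^0(v-\Pi v)\|_\W\lesssim\|h_\tria^sQ^0v\|$, which gives \eqref{eq:local}.

\emph{Step 2. Necessity.} Suppose that $\omega_T^{(R)}$ has neither of the two properties. Put $m_r:=\int_{\omega_T^{(r)}}h_\tria^{2s}$. The patch has diameter $\lesssim Rh_T$, so $m_R\leq CR^dm_0$ with $C$ independent of $R$. Hence $m_{r+1}\leq(CR^d)^{1/R}m_r$ for some $r<R$.

Let $v$ be equal on $\omega_T^{(r)}$ to the function $z$ from Lemma~\ref{lem:rigid}, and zero at all other vertices. Then $\|h_\tria^sv\|^2\gtrsim m_r$, whereas
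\[
\|h_\tria^sQ^0v\|^2\leq m_{r+1}-m_r\leq\big((CR^d)^{1/R}-1\big)m_r.
\]
So \eqref{eq:local} fails when such patches exist for every $R$.

\emph{Step 3. Sufficiency.} In this step, constants may depend on $R$. Put
\[
a_T:=\|v\|_{L_\infty(T)},\qquad q_T:=\|Q^0v\|_{L_\infty(\omega_T^{(R)})}.
\]
If $\omega_T^{(R)}$ is rigid, then $a_T\lesssim q_T$. Otherwise choose an element $\pi T\subseteq\omega_T^{(R)}$ with $h_{\pi T}\geq2h_T$. Applying \eqref{eq:opp} along a chain of elements from $T$ to $\pi T$ gives $a_T\leq a_{\pi T}+Cq_T$. The sequence $T,\pi T,\pi^2T,\dots$ ends at an element with a rigid patch, and so $a_T\lesssim\sum_{k\geq0}q_{\pi^kT}$.

For $K\in\tria$, let $t_k(K)$ be the total volume of the elements $T$ with $\pi^jT=K$ for some $j\geq k$. Since the sizes at least double along each sequence, all these elements lie within distance $\lesssim h_K$ of $K$. Thus $t_0(K)\leq C|K|$ for all $K$. It follows that
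\[
t_k(K)=\sum_{\pi^kT=K}t_0(T)\leq C\sum_{\pi^kT=K}|T|=C\big(t_k(K)-t_{k+1}(K)\big),
\]
and therefore $t_k(K)\leq C(1-C^{-1})^k|K|$. Using $h_T\leq h_{\pi^kT}$ and Minkowski's inequality, we conclude that
\[
\|h_\tria^sv\|\lesssim\sum_{k\geq0}\Big(\sum_{K\in\tria}h_K^{2s}q_K^2\,t_k(K)\Big)^{1/2}\lesssim\Big(\sum_{K\in\tria}h_K^{2s}q_K^2|K|\Big)^{1/2}\lesssim\|h_\tria^sQ^0v\|.\qedhere
\]
\end{proof}

\begin{remark}
In the uniformly bisected surface meshes of \cite[Sect.~7.1]{SvV20}, each triangle has exactly one vertex of the newest generation. The function with value $2$ at these vertices and $-1$ at all others lies in the kernel of $Q^0$. On these meshes $\bm G_0$ is singular, so the bubble term is indispensable there.
\end{remark}

\section{Conclusion}
In dimension $d\geq2$, it depends on the mesh whether a standard finite element space contains a local dual basis. For each degree, every conforming simplicial mesh has a refinement by a fixed pattern on which the full Lagrange space has a local orthogonal basis. For shape regular families, the exact mass matrix of this space has a sparse inverse and yields a uniform opposite order preconditioner, without a condition on the grading. For the piecewise constants on shape regular families, both the existence of a local basis dual to the hat functions and the need for the bubble term can be read off from patches of bounded size. Except for linears on triangles, we do not know how small a decoupling split can be.

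\begin{thebibliography}{CJRT01}

\bibitem[AH19]{AH19}
J.~Appleton and B.~Helenbrook.
A high-order lower-triangular pseudo-mass matrix for explicit time advancement of $hp$ triangular finite element methods.
arXiv:1906.10774, 2019.

\bibitem[BR13]{BR13}
T.~Biedl and L.~E. Ruiz Vel\'azquez.
Drawing planar 3-trees with given face areas.
\emph{Comput. Geom.}, 46:276--285, 2013.

\bibitem[BY14]{BY14}
R.~E. Bank and H.~Yserentant.
On the $H^1$-stability of the $L_2$-projection onto finite element spaces.
\emph{Numer. Math.}, 126:361--381, 2014.

\bibitem[CJRT01]{CJRT01}
G.~Cohen, P.~Joly, J.~E. Roberts, and N.~Tordjman.
Higher order triangular finite elements with mass lumping for the wave equation.
\emph{SIAM J. Numer. Anal.}, 38:2047--2078, 2001.

\bibitem[Cl\'e75]{Cle75}
Ph.~Cl\'ement.
Approximation by finite element functions using local regularization.
\emph{RAIRO Anal. Num\'er.}, 9:77--84, 1975.

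\bibitem[DGH96]{DGH96}
G.~C. Donovan, J.~S. Geronimo, and D.~P. Hardin.
Intertwining multiresolution analyses and the construction of piecewise-polynomial wavelets.
\emph{SIAM J. Math. Anal.}, 27:1791--1815, 1996.

\bibitem[DGH00]{DGH00}
G.~C. Donovan, J.~S. Geronimo, and D.~P. Hardin.
Compactly supported, piecewise affine scaling functions on triangulations.
\emph{Constr. Approx.}, 16:201--219, 2000.

\bibitem[DST21]{DST21}
L.~Diening, J.~Storn, and T.~Tscherpel.
On the Sobolev and $L^p$-stability of the $L^2$-projection.
\emph{SIAM J. Numer. Anal.}, 59:2571--2607, 2021.

\bibitem[Dub91]{Dub91}
M.~Dubiner.
Spectral methods on triangles and other domains.
\emph{J. Sci. Comput.}, 6:345--390, 1991.

\bibitem[Fis77]{Fis77}
S.~Fisk.
Geometric coloring theory.
\emph{Adv. Math.}, 24:298--340, 1977.

\bibitem[Hip06]{Hip06}
R.~Hiptmair.
Operator preconditioning.
\emph{Comput. Math. Appl.}, 52:699--706, 2006.

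\bibitem[Jos02]{Jos02}
M.~Joswig.
Projectivities in simplicial complexes and colorings of simple polytopes.
\emph{Math. Z.}, 240:243--259, 2002.

\bibitem[Osw08]{Osw08}
P.~Oswald.
A counterexample concerning the $L_2$-projector onto linear spline spaces.
\emph{Math. Comp.}, 77:221--226, 2008.

\bibitem[SvV20]{SvV20}
R.~Stevenson and R.~van Veneti\"e.
Uniform preconditioners for problems of positive order.
\emph{Comput. Math. Appl.}, 79:3516--3530, 2020.
Section numbers refer to arXiv:1906.09164v1.

\bibitem[SvV22]{SvV22}
R.~Stevenson and R.~van Veneti\"e.
Operator preconditioning: the simplest case.
\emph{Appl. Numer. Math.}, 172:292--299, 2022. arXiv:2102.11951.

\bibitem[SZ90]{SZ90}
L.~R. Scott and S.~Zhang.
Finite element interpolation of nonsmooth functions satisfying boundary conditions.
\emph{Math. Comp.}, 54:483--493, 1990.

\end{thebibliography}
\end{document}
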